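# Binary Decision Diagrams of Size O(1.303ⁿ) for the Independent Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case size of an exact binary decision diagram (BDD) for the independent sets of a graph on $n$ vertices. Bergman, Cire, van Hoeve and Hooker showed that an ordering by maximal paths keeps the width of each layer below a Fibonacci number. Combined with an elementary bound on the last layers, their theorem gives size $O(1.3285^n)$. We prove that for every graph, a uniformly random ordering gives expected size $O(1.303^n)$, so that some ordering attains this bound. The proof rests on an inequality for independent sets weighted by their private neighbors. We also construct graphs on which one maximal path ordering has width $\Omega(1.3034^n)$. Hence no analysis that applies to all such orderings can yield the new bound.

## 1. Introduction

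The cost of solving a 0–1 problem with a binary decision diagram is governed by the number of nodes in the diagram, and that number depends on the order of the variables. For a given problem class, it is therefore natural to ask how small a diagram the right ordering can always achieve.

For the independent set problem, the basic general result is Theorem 5 of Bergman et al. (2014). It states that every graph has an ordering for which layer $j$ of the exact reduced BDD has width at most the Fibonacci number $\mathrm{Fib}_{j+1}$. Any *maximal path decomposition* (MPD) ordering has this property. Taken alone, the theorem bounds the size of the BDD by $O(1.6181^n)$. Layer $j$ also has at most $2^{n-j+1}$ nodes, and using the smaller of the two estimates on each layer gives $O(1.3285^n)$. We know of no better bound for arbitrary graphs.

We improve the bound to $O(1.303^n)$. The Fibonacci argument counts the independent sets among the vertices already placed. However, such a set needs to be counted only if each of its members has an unplaced neighbor that no other member has. We call a neighbor of this kind private. Under a random ordering, a vertex with few private neighbors has a good chance that all of them are already placed. On the other hand, a graph cannot contain many independent sets whose members all have many private neighbors. We make this trade-off precise with a single inequality, valid for all graphs.

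The improvement concerns the width and size of the whole diagram, not each individual layer. This is unavoidable: we show that as a bound on the number of states in terms of $j$ alone, $\mathrm{Fib}_{j+1}$ is optimal.

We begin with a review of related results and a description of the states of an exact BDD. We then prove the inequality for private neighbors and apply it to random orderings. A short argument gives expected size at most $(n+1)\,1.3039^n$, and a refinement lowers the base to $1.303$. Finally, we prove the two lower bounds and mention some open questions.

## 2. Previous Work

Variable orderings for independent set BDDs were analyzed by Bergman et al. (2012, 2014). Morrison et al. (2014) obtained a Fibonacci-type bound for diagrams that represent maximal independent sets. Nafar et al. (2025) record the power-of-two bound on the last layers and deduce that every ordering has width at most $2^{\lfloor n/2\rfloor}$.

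Other bounds come from graph width parameters. Linear boolean-width measures the number of unions of neighborhoods across the cuts of an ordering, and so it bounds the logarithm of the BDD width. Rabinovich et al. (2013) improved the trivial estimate $n/2$ for this parameter, but the resulting base remains above $1.4$. Pathwidth also bounds the logarithm of the BDD width. The pathwidth estimates of Gaspers (2026) give smaller diagrams than ours for sparse graphs, including all graphs of maximum degree at most 5. Their base tends to 2 as the degree grows.

Razgon (2021) characterized the minimum BDD size, up to a quasipolynomial gap, by an induced matching parameter. His results imply that bounded-degree graphs of linear pathwidth require exponential size under every ordering. The reduction to independent sets with private neighbors appears in his proof, and we restate it as Lemma 2.

Our proof of Lemma 3 uses the random greedy algorithm. Bounding the size of a family by the probability that a random process produces each member is a standard device, used for example in the satisfiability coding lemma of Paturi et al. (1999). We have not found Lemma 3 itself, or its application to BDDs, in earlier work.

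## 3. Exact BDDs and Their States

Let $G=(V,E)$ be a simple graph with $n\ge1$ vertices. For $T\subseteq V$, let $N(T)$ be the set of vertices that have a neighbor in $T$, and write $N(v)$ for $N(\{v\})$. Given an ordering $v_1,\ldots,v_n$, put $A_j=\{v_1,\ldots,v_j\}$, with $A_0=\emptyset$. We use the convention $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

We recall the top-down compilation of Bergman et al. (2014, Algorithm 1). Each node is identified with its *state*, a set of vertices that are still available. The procedure maintains a *pool* of states, beginning with $P_1=\{V\}$. In iteration $j$, it forms the layer $L_j=\{s\in P_j: v_j\in s\}$. Each $s\in L_j$ receives a 0-arc to $s\setminus\{v_j\}$ and a 1-arc to $s\setminus(\{v_j\}\cup N(v_j))$. The pool $P_{j+1}$ consists of these successors and the states in $P_j\setminus L_j$, with equal states identified. The empty state is the terminal node.

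By Theorem 1 of that paper, the result is the exact reduced zero-suppressed BDD $B$ for the independent sets of $G$. Its *width* is $\omega(B)=\max_j|L_j|$, and its *size* is $|B|=1+\sum_{j=1}^n|L_j|$.

For $A\subseteq V$, define the family of *traces*
$$\mathcal D(A)=\{N(I)\setminus A : I\subseteq A \text{ is independent}\},$$
and let $\sigma(A)=|\mathcal D(A)|$.

**Lemma 1** *For $j=0,\ldots,n$ we have $|P_{j+1}|=\sigma(A_j)$. Consequently,*
$$\omega(B)\le |B|\le\sum_{j=0}^n\sigma(A_j).$$

*Proof.* We claim that $P_{j+1}$ consists of the sets $(V\setminus A_j)\setminus N(I)$ with $I\subseteq A_j$ independent. This holds for $j=0$. The independent subsets of $A_j$ are the independent sets $I\subseteq A_{j-1}$, together with the sets $I\cup\{v_j\}$ for which the state of $I$ contains $v_j$. If the state of $I$ omits $v_j$, it is unchanged in iteration $j$. Otherwise, the new states of $I$ and $I\cup\{v_j\}$ are its two successors. The claim follows by induction.

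Taking complements in $V\setminus A_j$ gives $|P_{j+1}|=\sigma(A_j)$. The bound on $|B|$ follows from $L_j\subseteq P_j$ and $\sigma(A_n)=1$. □

The number $\sigma(A_j)$ also counts the distinct nonzero Boolean functions obtained by fixing the first $j$ variables (Razgon 2021, Lemma 1). Our upper bounds therefore hold for ordinary reduced ordered BDDs as well, with one extra node for the 0-terminal.

## 4. Private Neighbors

Let $I$ be independent and $v\in I$. The set of *private neighbors* of $v$ is
$$Q(v,I)=\{u\in V: N(u)\cap I=\{v\}\},$$
and we put $k(v,I)=|Q(v,I)|$. No private neighbor lies in $I$, and the sets $\{v\}\cup Q(v,I)$ for $v\in I$ are pairwise disjoint. These sets do not depend on any ordering.

**Lemma 2** *Every $D\in\mathcal D(A)$ equals $N(I)\setminus A$ for some independent $I\subseteq A$ such that $Q(v,I)\setminus A\neq\emptyset$ for all $v\in I$. Moreover,*
$$|D|\ge\sum_{v\in I}|Q(v,I)\setminus A|.$$

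*Proof.* Choose an inclusion-minimal independent set $I\subseteq A$ with trace $D$. For each $v\in I$, some vertex of $D$ is missing from the trace of $I\setminus\{v\}$. That vertex belongs to $Q(v,I)\setminus A$. The inequality holds because the sets $Q(v,I)\setminus A$ are disjoint subsets of $D$. □

The next lemma limits the number of independent sets with many private neighbors.

**Lemma 3** *For every graph on $n$ vertices and every real $x\ge1$,*
$$\sum_{I\text{ independent}}\ \prod_{v\in I}\frac{x^{k(v,I)+1}-1}{k(v,I)+1}\ \le\ x^n. \tag{1}$$

*Proof.* Let $T=\ln x$. Give the vertices independent exponential times $\tau_v$ of mean 1. These are distinct with probability 1. Scan the vertices with $\tau_v\le T$ in order of increasing time, and accept a vertex when none of its neighbors has been accepted. Let $J$ be the set of accepted vertices.

For an independent set $I$, let $\mathcal E_I$ be the event that the following three conditions hold.

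1. $\tau_v\le T$ for every $v\in I$.
2. $\tau_u>\tau_v$ for every $v\in I$ and $u\in Q(v,I)$.
3. $\tau_u>T$ for every vertex $u$ that is neither in $I$ nor a private neighbor of a vertex of $I$.

We show that $\mathcal E_I$ implies $J=I$. Suppose that, at some point of the scan, the accepted vertices are exactly the vertices of $I$ scanned so far. By condition 3, the next vertex is either in $I$ or a private neighbor of some $v\in I$. In the first case it is accepted, because $I$ is independent. In the second case it is rejected, because by condition 2 the vertex $v$ has already been accepted. By condition 1, all of $I$ is scanned, and so $J=I$. It follows that $\sum_I\Pr(\mathcal E_I)\le1$.

Write $m_v=k(v,I)+1$. The sets $\{v\}\cup Q(v,I)$ are disjoint, so the probability factors:
$$\Pr(\mathcal E_I)=e^{-T\left(n-\sum_{v\in I}m_v\right)}\prod_{v\in I}\int_0^Te^{-m_v\tau}\,d\tau
=x^{-n}\prod_{v\in I}\frac{x^{m_v}-1}{m_v}.$$
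Summing over $I$ gives (1). □

For a clique on $m$ vertices, the left side of (1) is $1+m(x^m-1)/m=x^m$. Thus (1) holds with equality for every disjoint union of cliques.

We now apply Lemma 3 to a random set $A$. Let $\mathrm E_\alpha$ denote expectation when each vertex belongs to $A$ independently with probability $\alpha$. It is useful to count traces with a weight, so we define
$$Z_t(A)=\sum_{D\in\mathcal D(A)}t^{|D|}.$$
In particular, $Z_1=\sigma$.

**Lemma 4** *Suppose that $0\le\alpha\le1$, $0<t\le1$ and $x\ge1$ satisfy*
$$1+(k+1)\,\alpha\left[(\alpha+(1-\alpha)t)^k-\alpha^k\right]\le x^{k+1}\qquad\text{for all integers }k\ge1. \tag{2}$$
*Then $\mathrm E_\alpha Z_t(A)\le x^n$.*

*Proof.* For an independent set $I$ and $v\in I$, let
$$Y_{v,I}=\begin{cases}t^{|Q(v,I)\setminus A|}&\text{if }v\in A\text{ and }Q(v,I)\setminus A\ne\emptyset,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Distinct traces receive distinct sets $I$ in Lemma 2. Since $t\le1$, that lemma gives
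$$Z_t(A)\le\sum_{I\text{ independent}}\ \prod_{v\in I}Y_{v,I}.$$
For fixed $I$, the variables $Y_{v,I}$ depend on disjoint sets of vertices and are therefore independent. Let $k=k(v,I)$. If $k=0$, then $Y_{v,I}=0$. Otherwise, (2) gives
$$\mathrm E_\alpha Y_{v,I}=\alpha\left[(\alpha+(1-\alpha)t)^k-\alpha^k\right]\le\frac{x^{k+1}-1}{k+1}.$$
The result now follows from Lemma 3. □

When $t=1$ and $x\ge 1.3$, only one value of $k$ has to be checked.

**Lemma 5** *If $0\le\alpha\le1$, $x\ge1.3$ and $x^4\ge1+4(\alpha-\alpha^4)$, then $\mathrm E_\alpha\sigma(A)\le x^n$.*

*Proof.* We verify (2) for $t=1$. The case $k=3$ is the hypothesis. The function $\alpha(1-\alpha^k)$ is largest when $\alpha^k=1/(k+1)$, so the left side of (2) is at most $1+k(k+1)^{-1/k}$. The following table settles the remaining cases with $k\le6$.

| $k$ | 1 | 2 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $1+k(k+1)^{-1/k}$, rounded up | 1.50 | 2.16 | 3.68 | 4.50 | 5.34 |
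| $1.3^{k+1}$, rounded down | 1.69 | 2.19 | 3.71 | 4.82 | 6.27 |

For $k\ge7$, the left side of (2) is at most $k+1$. This is less than $1.3^{k+1}$, by induction from $1.3^8>8$. □

## 5. Variable Ordering

We first bound the size of the BDD under a random ordering. We then compare the result with what the Fibonacci approach can deliver.

### 5.1 Random Orderings

Throughout this subsection the ordering is uniformly random, so that $A_j$ is a uniformly random $j$-element subset of $V$. For any function $F$ on subsets of $V$, we then have
$$\mathrm E_\alpha F(A)=\sum_{j=0}^n\binom nj\alpha^j(1-\alpha)^{n-j}\,\mathrm EF(A_j). \tag{3}$$

We start with a bound in closed form.

**Theorem 1** *For any graph on $n$ vertices, a uniformly random ordering yields an exact reduced BDD $B$ with*
$$\mathrm E|B|\le(n+1)\gamma^n,\qquad\text{where }\gamma=\left(1+3\cdot4^{-1/3}\right)^{1/4}<1.3039.$$

*Proof.* The maximum of $1+4(\alpha-\alpha^4)$ on $[0,1]$ is attained at $\alpha=4^{-1/3}$ and equals $\gamma^4$. Since $\gamma>1.3$, Lemma 5 gives $\mathrm E_\alpha\sigma(A)\le\gamma^n$ for every $\alpha$. Now integrate (3), with $F=\sigma$, over $\alpha\in[0,1]$. Each binomial weight has integral $1/(n+1)$, and so
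$$\sum_{j=0}^n\mathrm E\sigma(A_j)\le(n+1)\gamma^n.$$
Lemma 1 completes the proof. □

The estimate is weakest when slightly more than $0.6n$ vertices have been placed. In that range we can do better by treating large and small traces separately. Large traces are few because few vertices remain, and small traces can be counted by Lemma 4 with $t<1$. This leads to our main result.

**Theorem 2** *For any graph on $n$ vertices, a uniformly random ordering yields an exact reduced BDD $B$ with*
$$\mathrm E|B|\le(n+1)(n+2)\,e^{0.26463\,n}=O(1.303^n).$$
*In particular, every graph has an ordering for which the width and size of the exact reduced BDD are $O(1.303^n)$.*

*Proof.* Let $c=0.26463$, which is less than $\ln1.303=0.264669\ldots$. By Lemma 1, it suffices to show that
$$\mathrm E\sigma(A_j)\le(n+2)e^{cn}\qquad\text{for }j=0,\ldots,n. \tag{4}$$
This is clear for $j=0$ and $j=n$, where $\sigma(A_j)=1$. Let $0<j<n$ and $p=j/n$.

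We first relate $A_j$ to an independently sampled set. For $0<\alpha<1$, let
$$K(p,\alpha)=p\ln\frac p\alpha+(1-p)\ln\frac{1-p}{1-\alpha}.$$
The most likely value of a binomial variable with parameters $n$ and $p$ is $j$. Hence $\binom njp^j(1-p)^{n-j}\ge1/(n+1)$, which is equivalent to
$$\binom nj\alpha^j(1-\alpha)^{n-j}\ge\frac{e^{-nK(p,\alpha)}}{n+1}.$$
By (3), every nonnegative function $F$ therefore satisfies
$$\mathrm EF(A_j)\le(n+1)\,e^{nK(p,\alpha)}\,\mathrm E_\alpha F(A). \tag{5}$$
We distinguish three cases.

*Case 1: $p\le0.6$.* The function $p-p^4$ is increasing on $[0,0.6]$, so $1+4(p-p^4)\le2.8816$. Apply Lemma 5 with $\alpha=p$ and $x=2.8816^{1/4}$. Here $x>1.3$ and $\ln x<0.26459<c$. Since $K(p,p)=0$, inequality (5) gives (4).

*Case 2: $p\ge0.62$.* Every trace is a subset of $V\setminus A_j$. Thus $\sigma(A_j)\le2^{0.38n}\le e^{0.2634n}$, and (4) holds.

*Case 3: $0.6<p<0.62$.* Let $\delta(p)=0.25-1.9(p-0.6)$. Call a trace *large* if it has at least $\delta(p)n$ elements, and *small* otherwise.

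For every choice of $A_j$, the number of large traces is at most
$$\sum_{D\subseteq V\setminus A_j}\left(\tfrac53\right)^{|D|-\delta(p)n}=e^{ng(p)},\qquad\text{where } g(p)=(1-p)\ln\tfrac83-\delta(p)\ln\tfrac53 .$$
The function $g$ is affine, with slope $1.9\ln\frac53-\ln\frac83<-0.01$. Therefore
$$g(p)\le g(0.6)=0.264625\ldots<c,$$
and there are at most $e^{cn}$ large traces.

For the small traces, we use Lemma 4 with
$$\alpha=0.59,\qquad t=0.95,\qquad x=1.2858.$$
The left side of (2) is then $1+0.59(k+1)(0.9795^k-0.59^k)$. The following table verifies (2) for $k\le5$.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Left side of (2), rounded up | 1.4597 | 2.0821 | 2.7332 | 3.3580 | 3.9387 |
| $x^{k+1}$, rounded down | 1.6532 | 2.1257 | 2.7333 | 3.5145 | 4.5189 |

For $k\ge6$, the left side is at most $1+0.59(k+1)$. This is less than $x^{k+1}$, by induction from $5.13<5.8<x^7$. Hence $\mathrm E_\alpha Z_t(A)\le x^n$.

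The number of small traces is at most $t^{-\delta(p)n}Z_t(A_j)$. By (5), its expectation is at most $(n+1)e^{nh(p)}$, where
$$h(p)=K(p,0.59)+\ln1.2858+\delta(p)\ln\tfrac{20}{19}.$$
The function $h$ is convex, and at the ends of the interval we have
$$\begin{aligned}
h(0.60)&<0.00021+0.25139+0.01283=0.26443,\\
h(0.62)&<0.00188+0.25139+0.01088=0.26415.
\end{aligned}$$
So $h(p)<c$ throughout the interval. Adding the bounds for large and small traces gives (4). □

Theorem 2 has a consequence for relaxed BDDs. The relaxation procedure of Bergman et al. (2014, Algorithm 2) merges nodes only when a layer exceeds a prescribed width $W$. It therefore returns the exact BDD whenever $\omega(B)\le W$.

**Corollary 1** *For any graph on $n$ vertices and any merging heuristic, compilation with maximum width $W$ and a uniformly random ordering returns an exact BDD with probability at least $1-O(1.303^n)/W$.*

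*Proof.* Apply Markov's inequality to $|B|$, and use $\omega(B)\le|B|$. □

Since $2.6\log_21.303<0.993$, this probability tends to 1 as $W\to\infty$, uniformly over all graphs with $n\le2.6\log_2W$ vertices.

### 5.2 Limits of the Fibonacci Approach

An MPD ordering lists the vertices of disjoint paths $V^1,\ldots,V^r$ that cover $V$, one path after another and in path order. The last vertex of each $V^i$ must have all of its neighbors in $V^1\cup\cdots\cup V^i$. The Fibonacci bound holds for every such ordering. We now show that the bound of Theorem 2 does not.

**Theorem 3** *For every $m\ge1$, there is a graph on $n=10m+2$ vertices with an MPD ordering whose exact reduced BDD has width at least $(\lambda^m-1)/(4m)$, where $\lambda=(15+\sqrt{177})/2$. This width is $\Omega(1.3034^n)$.*

*Proof.* Take a path on $6m+2$ vertices, and divide its interior into $m$ consecutive blocks of six vertices. Within a block, call the vertices $a_1,b_1,a_2,b_2,a_3,b_3$, in path order. For each block add four new vertices $u_1,u_2,u_3,f$. Join $u_\ell$ to $a_\ell$ and $b_\ell$ for $\ell=1,2,3$, and join $f$ to $a_1$, $a_2$ and $a_3$.

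Order the long path first, followed by the $4m$ new vertices as one-vertex paths. The last vertex of the long path has no neighbor outside it, and the new vertices are pairwise nonadjacent. So this is an MPD ordering. Let $A$ be the vertex set of the long path.

For $X\subseteq\{1,2,3\}$, write $u_X=\{u_\ell:\ell\in X\}$, and define $a_X$ and $b_X$ in the same way. Each block has the following 15 independent sets, whose traces are distinct.

| Independent set | Trace | Number |
|---|---|---|
| $b_X$, for any $X$ | $u_X$ | 8 |
| $a_X$, for $X\ne\emptyset$ and $X\neq\{1,3\}$ | $u_X\cup\{f\}$ | 6 |
| $\{b_1,a_3\}$ | $\{u_1,u_3,f\}$ | 1 |

Four of these sets contain $b_3$, three contain $a_1$, and none contains both. Choose one set in each block. The union is independent unless a set containing $b_3$ is immediately followed by a set containing $a_1$. Different choices have different traces.

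Let $c_m$ count the choices whose union is independent. Then $c_0=1$ and $c_1=15$. For $m\ge2$, exactly $4c_{m-2}$ of the valid choices for the first $m-1$ blocks end with a set containing $b_3$, and each of these excludes three sets in block $m$. Thus
$$c_m=15c_{m-1}-12c_{m-2}.$$
The characteristic roots are $\lambda$ and $\mu=12/\lambda>0$, so that
$$\sigma(A)\ge c_m=\frac{\lambda^{m+1}-\mu^{m+1}}{\lambda-\mu}\ge\lambda^m.$$

By Lemma 1, the pool holds at least $\lambda^m-1$ nonempty states once $A$ has been processed. Each of them is placed on one of the remaining $4m$ layers, which gives the bound on the width. The final assertion follows from $\lambda>14.152$ and $1.3034^{10}<14.151$. □

Finally, we show why an improved bound has to involve $n$. The proof of Bergman et al. (2014) proceeds through the inequality $|P_j|\le\mathrm{Fib}_{j+1}$. No choice of ordering lowers this bound for all graphs.

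**Theorem 4** *For every $J\ge4$, there is a graph such that every ordering satisfies $|P_j|\ge\mathrm{Fib}_{j+1}$ for $j=1,\ldots,J$.*

*Proof.* Finite regular graphs of arbitrarily large girth exist for every degree at least 2 (Erdős and Sachs 1963). Take a $J$-regular graph of girth greater than $J$. Fix an ordering and an index $j\le J$, and let $A=A_{j-1}$.

Let $v\in A$. The graph has no cycles of length 3 or 4, so for each $w\in A\setminus\{v\}$, at most one neighbor of $v$ lies in $\{w\}\cup N(w)$. Since $v$ has $J$ neighbors, one of them lies outside $A$ and is adjacent to no other vertex of $A$. Distinct independent subsets of $A$ therefore have distinct traces.

The set $A$ induces a forest, and a forest on $i$ vertices has at least $\mathrm{Fib}_{i+2}$ independent sets. This well-known fact follows by induction, on splitting the independent sets according to whether they contain a fixed vertex of degree at most 1. Lemma 1 now gives $|P_j|=\sigma(A)\ge\mathrm{Fib}_{j+1}$. □

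## 6. Conclusions

We have shown that the independent sets of every $n$-vertex graph have an exact BDD of size $O(1.303^n)$, which improves the bound $O(1.3285^n)$ derived from the Fibonacci theorem. A uniformly random ordering achieves this in expectation, without any inspection of the graph. Some MPD orderings exceed the new bound by an exponential factor.

We have not determined the optimal base, either for the best ordering or for a random one. Although Lemma 3 is tight for unions of cliques, the passage from traces to independent sets is wasteful on those graphs, because many minimal independent sets have the same trace. Accounting for this duplication may lower the base further. It also remains open whether a deterministic polynomial-time rule can always find an ordering that meets the bound of Theorem 2.
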